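# How Little Feature Noise Does Benign Overfitting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in the features of a random feature model regularizes the minimum norm interpolator. Li, Su and Sejdinovic proposed that noise of vanishing variance can produce benign overfitting with no assumption on the input distribution. We ask how small the variance can be if the user is free to design the covariance of the Gaussian noise. The answer depends on the input dimension $d$. For $d\ge3$ the variance cannot vanish: for every continuous universal kernel and every vanishing noise design, the risk is unbounded for some fixed distribution with a continuous target. For smooth kernels in dimensions one and two, the smallest sufficient variance is $n^{-1/d+o(1)}$. Independent noise does not attain this rate, and in fact cannot decay at all. The rate is attained by adding a small component drawn from a Gaussian free field.

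## 1 Introduction

A predictor that fits noisy labels exactly can still generalize well [2]. In linear regression this *benign overfitting* occurs when many weak directions of the covariates absorb the label noise [3]. Standard kernels in fixed dimension need not provide such directions, and their interpolants can be inconsistent [4].

Feature noise supplies the missing directions. Its regularizing effect is classical [5], and appending noisy features is known to imitate a ridge penalty [6, 7]. Li, Su and Sejdinovic [1] study $s$ Gaussian process features corrupted by independent noise of total variance $s^{-\alpha}$. They observe that the user may add the noise deliberately, argue that a suitable decay rate leads to benign overfitting, and place no condition on the input distribution. They do assume that the target is an exact linear function of the noisy features.

We drop that assumption and treat the noise as something to be designed. A user who adds noise need not add it independently at different inputs, and may want to disturb the features as little as possible. This suggests the following question.

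*Over all covariance structures, what is the smallest noise variance that makes overfitting benign for every distribution?*

The closest earlier results concern ridge regression, since independent noise of variance $\sigma^2$ corresponds to the normalized ridge parameter $\sigma^2/n$. Christmann and Steinwart [9] prove universal consistency when this parameter decays slowly. Leave-one-out arguments [10, 11, 12] give distribution-free guarantees down to a parameter of order $1/n$, which is noise of constant variance. Guarantees for smaller parameters use conditions linking the kernel to the input distribution [14]. The lower bounds in [12, 13] exploit rare inputs of high leverage, as ours do, but they concern linear problems that change with $n$. Haas et al. [8] add a narrow spike to a kernel, which in our language is a correlated noise, and prove consistency under assumptions on the input distribution. We know of no earlier lower bound covering all noise covariances. Our contributions are as follows.

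- Theorem 1 shows that for $d\ge3$ no vanishing noise is benign for every distribution. This holds for every continuous universal kernel, every noise covariance and every width $s\ge n$.
- Proposition 1 shows that for smooth kernels independent noise cannot vanish in any dimension.
- Theorem 2 shows that correlation changes this when $d\le2$. An explicit design works at variance $n^{-a}$ for every $a<1/d$, and no design works at variance $o(n^{-1/d})$.
- Corollary 1 translates these results to the schedule $s^{-\alpha}$ of [1], and locates the width beyond which benign overfitting is lost.

For smooth kernels, such as the Gaussian kernel, the order of the smallest sufficient variance is therefore:

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Independent noise | $1$ | $1$ | $1$ |
| Best noise design | $n^{-1+o(1)}$ | $n^{-1/2+o(1)}$ | $1$ |

The positive results assume nothing about the data except bounded labels. Each negative result uses a single distribution that does not depend on $n$.

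## 2 Definitions and Notations

### 2.1 Regression and Kernels

Let $\mathcal X=[0,1]^d$. The pairs $(x_i,y_i)_{i\le n}$ and the test pair $(x,y)$ are drawn independently from a distribution on $\mathcal X\times\mathbb R$. Its input marginal is $\rho$, and $f_*(x)=\mathbb E(y\mid x)$. We write $X=(x_i)_{i\le n}$, $Y=(y_i)_{i\le n}$ and $f(X)=(f(x_i))_{i\le n}$.

Let $K$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=K(x,\cdot)$. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_\rho$ for the norm of $L_2(\rho)$.

### 2.2 Random Features with Designed Noise

**Definition 1 (Noise design).** A noise design is a deterministic sequence $(\Gamma_n,\tau_n)$. Here $\Gamma_n(x,x')=\langle\gamma_n(x),\gamma_n(x')\rangle$ for a Borel map $\gamma_n$ from $\mathcal X$ to a separable Hilbert space, and $\tau_n:\mathcal X\to[0,\infty)$ is Borel. The *variance* of the design is
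$$\sigma_n^2=\sup_{x\in\mathcal X}\{\Gamma_n(x,x)+\tau_n(x)\}.$$

Draw $z_1,\dots,z_s\sim\mathcal{GP}(0,K)$ and $\xi_1,\dots,\xi_s\sim\mathcal{GP}(0,\Gamma_n)$, independently of each other and of the data. Whenever a training or test input $x$ is presented, the learner observes
$$\mathbf z_x=\frac1{\sqrt s}\Big(z_j(x)+\xi_j(x)+\sqrt{\tau_n(x)}\,N_j\Big)_{j\le s},$$
where the $N_j$ are fresh standard normal variables. We call the design *white* if $\Gamma_n=0$ and $\tau_n$ is constant in $x$. White noise is the Gaussian noise model of [1].

Let $\mathbf Z\in\mathbb R^{n\times s}$ have the training features as rows. The minimum norm least squares estimator is $\tilde\beta=\mathbf Z^\dagger Y$. It interpolates the labels almost surely if $s\ge n$ and $\tau_n>0$. Its excess risk given the training inputs is
$$R_X=\mathbb E\big[(\mathbf z_x^T\tilde\beta-f_*(x))^2\mid X\big].$$

**Definition 2.** A design is *universally benign* if $\mathbb ER_X\to0$ for every distribution with bounded labels, whenever $s/n\to\infty$.

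A design is *catastrophic* if there are a distribution $\rho$, a continuous $f_*$ and a subsequence of sample sizes along which $R_X\to\infty$ in probability. This must hold for all widths $s\ge n$ and all conditionally centered label noise, including zero noise.

A catastrophic design is not universally benign.

### 2.3 Bias-Variance Decomposition

We often drop the subscript $n$. Put
$$\mathbf C=\big[K(x_i,x_l)+\Gamma(x_i,x_l)+\tau(x_i)1_{i=l}\big]_{i,l},\qquad \mathbf c(x)=\big[K(x_i,x)+\Gamma(x_i,x)\big]_i .$$
Define $(SY)(x)=\mathbf c(x)^T\mathbf C^\dagger Y$, and abbreviate $S(f(X))$ to $Sf$. Finally, let
$$\nu(x)=\min_{w\in\mathbb R^n}\Big\{\big\|\phi(x)-\textstyle\sum_i w_i\phi(x_i)\big\|^2+\big\|\gamma(x)-\sum_i w_i\gamma(x_i)\big\|^2+\tau(x)+\sum_i w_i^2\tau(x_i)\Big\}.$$

**Lemma 1.** *If $s\ge n$, then $R_X\ge\|Sf_*-f_*\|_\rho^2$. If $s\ge n+2$, the labels are bounded and $\mathbf C$ is invertible, then*
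$$R_X=\mathbb E\big[\|SY-f_*\|_\rho^2\mid X\big]+\frac{\mathbb E[Y^T\mathbf C^{-1}Y\mid X]}{s-n-1}\int\nu\,d\rho. \tag{1}$$

This is the Gaussian conditioning argument of Jacot et al. [15] (see also [16]), applied to the noisy features. Appendix A gives the proof.

## 3 Benign Overfitting with Vanishing Noise

We use A.1 and A.2 throughout, and A.3 only where stated.

- **A.1 Kernel Condition.** $K$ is continuous, $K(x,x)\le1$, and $\mathcal H$ is dense in $C(\mathcal X)$.
- **A.2 Feature Noise Condition.** The noise is as in Definition 1, with $\sup_n\sigma_n<\infty$.
- **A.3 Smoothness Condition.** $\mathcal H$ embeds continuously in $C^r(\mathcal X)$ for every $r$.

The Gaussian, Laplace and Matérn kernels satisfy A.1. The Gaussian kernel also satisfies A.3.

**Theorem 1.** *If $d\ge3$, every noise design with $\liminf_n\sigma_n=0$ is catastrophic. Conversely, in every dimension, white noise with $\liminf_n\sigma_n>0$ is universally benign.*

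The converse follows from standard leave-one-out arguments [10, 11, 12], and is included to show that the first statement is sharp. The first statement allows arbitrarily slow decay, and the design may be tailored to $K$ and to $n$.

For smooth kernels, independent noise fails in low dimension as well.

**Proposition 1.** *Under A.3, in every dimension, every design with $\Gamma_n=0$ and $\liminf_n\sigma_n=0$ is catastrophic.*

### Motivation

The following heuristic explains the exponents. Place training inputs on two parallel hypersurfaces at distance $h$, with labels $+1$ and $-1$. The interpolator must produce the average jump across this gap from either the signal features or the noise.

The average jump of a smooth signal feature has variance of order $h^2$. For independent noise the variance is $\sigma^2/n$. For correlated noise it is at most of order $\sigma^2h^{\min(d,3)-1}$ across a typical hypersurface, whatever the covariance, because the Radon transform is smoothing.

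If the signal term dominates, the interpolator gives the signal features a slope of order $1/h$. This slope is extrapolated to an unseen input of probability about $1/n$, and costs $1/(nh^2)$ in risk. Against an arbitrary design, one can take $h$ as small as $\sigma$, $\sigma^2$ and $\sigma/\sqrt n$ in dimensions one, two and at least three. The resulting risks are
$$\frac1{n\sigma^2},\qquad\frac1{n\sigma^4},\qquad\frac1{\sigma^2}.$$

For $d\ge3$ the Radon estimate also controls the signal features, so no smoothness is needed. In the proof, the hypersurfaces are planes in a coordinate system built from functions in $\mathcal H$.

### 3.1 Benign Overfitting with Correlated Noisy Features

For $d\le2$ the heuristic suggests using noise that is present at every spatial scale. We use the Gaussian free field of a graph whose vertices have locations in $\mathcal X$. Choose $N=2^D$ with $n^2\le N<2n^2$.

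- For $d=1$, the vertices are the dyadic intervals of length at least $1/N$, each located at its left endpoint and joined to its parent. Let $\mathcal L$ be the graph Laplacian, with $1$ added to the diagonal entry of the root. Let $[x]$ be the leaf containing $x$.
- For $d=2$, the graph is the nearest neighbour grid $\{0,1/N,\dots,1-1/N\}^2$. Let $\mathcal L$ be its graph Laplacian plus $N^{-2}I$. Let $[x]$ be a vertex nearest to $x$, with ties broken in a fixed order.

Set $G_n(x,x')=(\mathcal L^{-1})_{[x],[x']}$. For constants $\tau_n>0$ and $n\ge2$, the *free field design* is $(\Gamma_n,\tau_n)$ with
$$\Gamma_n=\frac{\tau_n}{\log^2n}\,G_n .$$
Appendix B shows that $\sup_xG_n(x,x)=O(\log n)$. Hence $\sigma_n^2=(1+O(1/\log n))\tau_n$.

**Theorem 2.** *Assume A.3 and let $d\in\{1,2\}$.*

*(a) Every noise design with $\liminf_n n^{1/d}\sigma_n^2=0$ is catastrophic.*

*(b) The free field design is universally benign if $\tau_n\ge n^{-a}$ for some $a<1/d$ and all large $n$. For $d=2$ it is enough that $\tau_n\ge n^{-1/2}\log^4n$ for all large $n$.*

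The free field carries a vanishing fraction of the noise variance. Yet when $\tau_n\to0$, Proposition 1 shows that removing it makes the design catastrophic. For $d=2$ the proof uses only the embedding of $\mathcal H$ in $C^2(\mathcal X)$.

### 3.2 The Dependence on Width

In [1] the noise variance is tied to the width, so a wider model has less noise. Substituting that schedule in Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $s=\lceil n^{\gamma_0}\rceil$ with $\gamma_0>1$, and consider designs with $\sigma_n^2\asymp s^{-\alpha}$.*

*a. If $\alpha=0$, white noise is universally benign.*

*b. If $\alpha>0$ and $d\ge3$, every such design is catastrophic.*

*c. Let $\alpha>0$ and $d\le2$, and assume A.3. Some such design is universally benign if $\gamma_0<1/(\alpha d)$, and all are catastrophic if $\gamma_0>1/(\alpha d)$.*

Thus, even with the best noise, the distribution-free benign range of widths ends at $s=n^{1/(\alpha d)+o(1)}$ for $d\le2$. For $d\ge3$ and $\alpha>0$ there is no such range.

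## 4 Proofs

The letter $c$ denotes constants that do not depend on $n$ and may change from line to line.

### 4.1 Proof of the Lower Bounds

We treat the three negative statements together. In each case there is an infinite set $\mathcal N$ of sample sizes along which one of the following holds:

- **(I)** $d\ge3$ and $\sigma_n\to0$;
- **(II)** A.3 holds, $d\le2$ and $n\sigma_n^{2d}\to0$;
- **(III)** A.3 holds, $\Gamma_n=0$ and $\sigma_n\to0$.

Let $m=\min(d,3)$, and let $B_r$ be the closed ball of radius $r$ about the origin in $\mathbb R^m$.

#### Coordinates and Plane Averages

**Lemma 2.** *For every finite $F\subset\mathcal X$ there are $g_0,\dots,g_m\in\mathcal H$ vanishing on $F$, and a Borel map $\chi:B_2\to\mathcal X$, such that for all $\zeta\in B_2$*
$$\tfrac12\le g_0(\chi(\zeta))\le2,\qquad g_i(\chi(\zeta))=\zeta_i\,g_0(\chi(\zeta))\quad(1\le i\le m).$$
*Under A.3, $\chi$ can be chosen Lipschitz.*

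*Proof.* Since $\mathcal H$ is dense in $C(\mathcal X)$, the restriction map $\mathcal H\to\mathbb R^F$ is onto, and so has a bounded linear right inverse. Correcting approximants with this inverse shows that every continuous function vanishing on $F$ is a uniform limit of elements of $\mathcal H$ vanishing on $F$.

Take an affine injection $\iota:B_3\to\mathcal X\setminus F$. By Tietze's theorem, the functions $1,\zeta_1,\dots,\zeta_m$ on $\iota(B_3)$ have continuous extensions vanishing on $F$. Approximate them by $g_0,\dots,g_m\in\mathcal H$ vanishing on $F$, so closely that $1/2\le g_0\circ\iota\le2$ and the map
$$\Theta=(g_1/g_0,\dots,g_m/g_0)\circ\iota$$
satisfies $|\Theta(\zeta')-\zeta'|\le1$ on $B_3$.

For $\zeta\in B_2$, the map $\zeta'\mapsto\zeta+\zeta'-\Theta(\zeta')$ sends $B_3$ into itself. By Brouwer's theorem, $\Theta(\zeta')=\zeta$ has a solution. The lexicographically least solution is a Borel function of $\zeta$. Let $\chi(\zeta)$ be its image under $\iota$.

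Under A.3 the map $\Theta$ is $C^1$, and its image contains $B_2$. By Sard's theorem its derivative is invertible at some interior point. It therefore has a Lipschitz right inverse on some ball $\zeta^0+B_{2\delta}$. Replace $g_i$ by $(g_i-\zeta_i^0g_0)/\delta$ for $i\ge1$, and take $\chi(\zeta)=\iota(\Theta^{-1}(\zeta^0+\delta\zeta))$. ∎

Let $(\theta,t)$ be uniform on $\mathbb S^{m-1}\times[-\frac12,\frac12]$. Given $(\theta,t)$, draw $\zeta$ from the hyperplane $\{\zeta\cdot\theta=t\}$ with density proportional to $\Lambda(\zeta)=(1-|\zeta|)_+$. For $m=1$ the hyperplane is a point with counting measure. The next lemma is a form of the classical smoothing estimate for the Radon transform [17].

**Lemma 3.** *Let $\Phi$ be a bounded Borel map from $B_2$ to a separable Hilbert space. For $0<h\le1$ put $D_h=\Phi(\zeta+h\theta)-\Phi(\zeta-h\theta)$. Then*
$$\mathbb E\big\|\mathbb E[D_h\mid\theta,t]\big\|^2\le c\,h^{m-1}\sup\|\Phi\|^2,\qquad \mathbb E\|D_h\|^2\le\omega_\Phi(h).$$
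*Here $c$ is absolute, and $\omega_\Phi$ is nondecreasing with $\omega_\Phi(h)\to0$ as $h\to0$.*

*Proof.* Extend $\Phi$ by zero. Put $\Psi=\Lambda\Phi$ and $\mathcal R_\theta(t)=\int_{\zeta\cdot\theta=t}\Psi$. The normalizer $\int_{\zeta\cdot\theta=t}\Lambda$ is bounded below for $|t|\le1/2$, and $\Lambda$ is Lipschitz with compact support. Hence
$$\big\|\mathbb E[D_h\mid\theta,t]\big\|\le c\,\|\mathcal R_\theta(t+h)-\mathcal R_\theta(t-h)\|+c\,h\sup\|\Phi\|.$$
The Fourier transform of $\mathcal R_\theta$ is $r\mapsto\hat\Psi(r\theta)$. Since $m\le3$, we have $\sin^2(rh)\le|rh|^{m-1}$. Plancherel's identity gives
$$\int_{\mathbb R}\|\mathcal R_\theta(t+h)-\mathcal R_\theta(t-h)\|^2dt=\frac2\pi\int_{\mathbb R}\sin^2(rh)\|\hat\Psi(r\theta)\|^2dr\le h^{m-1}\int_{\mathbb R}|r|^{m-1}\|\hat\Psi(r\theta)\|^2dr .$$
By polar coordinates, the average over $\theta$ of the last integral is a constant multiple of $\|\Psi\|_{L_2}^2\le c\sup\|\Phi\|^2$. Together with $h^2\le h^{m-1}$, this proves the first bound.

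Integrating over $t$ gives
$$\mathbb E\|D_h\|^2\le c\sup_{|\zeta'|\le2h}\|\Phi(\cdot+\zeta')-\Phi\|^2_{L_2(\mathbb R^m)}=:\omega_\Phi(h).$$
This tends to zero because translation is continuous in $L_2$. ∎

**Lemma 4.** *Assume (I), (II) or (III), and let $F\subset\mathcal X$ be finite. There are a compact set $\mathcal G\subset\mathcal H$ of functions vanishing on $F$, a constant $c_F$, and numbers $h=h_n>0$ with $nh_n^2\to0$ along $\mathcal N$, with the following property. For every large $n\in\mathcal N$ there are $g\in\mathcal G$ and points $x_j^\pm$, $j\le n$, such that*
$$|g(x_j^\pm)|\le2h,\qquad g(x_j^+)-g(x_j^-)\ge h, \tag{2}$$
$$\Big\|\sum_j\Delta_j\Big\|^2+\sum_j\|\Delta_j\|^2+n\sigma_n^2\le c_F\,n^2h^2, \tag{3}$$
*where $\Delta_j=\big(\phi(x_j^+)-\phi(x_j^-),\ \gamma_n(x_j^+)-\gamma_n(x_j^-)\big)$.*

*Proof.* Apply Lemma 2. Let $\mathcal G$ consist of the functions $g_{\theta,t}=\sum_{i\ge1}\theta_ig_i-tg_0$ with $|\theta|=1$ and $|t|\le1/2$.

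Draw $(\theta,t)$, and then conditionally independent copies $\zeta^{(1)},\dots,\zeta^{(n)}$ of $\zeta$. Put $g=g_{\theta,t}$ and $x_j^\pm=\chi(\zeta^{(j)}\pm h\theta)$. Then $g(x_j^\pm)=\pm h\,g_0(x_j^\pm)$, which gives (2).

The expectation of the left side of (3) is at most
$$n^2\,\mathbb E\big\|\mathbb E[\Delta_1\mid\theta,t]\big\|^2+2n\,\mathbb E\|\Delta_1\|^2+n\sigma_n^2. \tag{4}$$
It suffices to bound (4) by $c_Fn^2h^2$, since some realization then satisfies (3).

In case (I), let $\omega=\omega_{\phi\circ\chi}$ and define $h$ by $nh^2=\sigma_n^2+\omega(n^{-1/2})+1/n$. For large $n\in\mathcal N$ we have $h\le n^{-1/2}$. Apply Lemma 3 to $\phi\circ\chi$, and its first bound to $\gamma_n\circ\chi$. Then (4) is at most $cn^2h^2+2n\omega(h)+9n\sigma_n^2\le cn^2h^2$.

In cases (II) and (III), the map $\phi\circ\chi$ is Lipschitz, so the first component of $\Delta_1$ has norm at most $ch$. In case (III) the second component is zero, and we take $nh^2=\sigma_n^2+1/n$.

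In case (II), take $h=\sigma_n^d+1/n$. By Lemma 3, (4) is at most
$$c\,(n^2h^2+n^2\sigma_n^2h^{d-1}+n\sigma_n^2).$$
For $d=1,2$ we have $\sigma_n^2\le h^{3-d}\le nh^2$, so this is at most $cn^2h^2$.

In all three cases $nh^2\to0$ along $\mathcal N$. ∎

#### Construction of the Distribution

We first record a deterministic fact. For $g\in\mathcal H$ and $\mathbf a\in\mathbb R^n$,
$$(\mathbf a^Tg(X))^2\le\|g\|^2\,\mathbf a^T\mathbf C\mathbf a .$$
Hence $g(X)$ lies in the range of $\mathbf C$, and, with the convention $0/0=0$,
$$q:=g(X)^T\mathbf C^\dagger g(X)=\sup_{\mathbf a}\frac{(\mathbf a^Tg(X))^2}{\mathbf a^T\mathbf C\mathbf a}\le\|g\|^2. \tag{5}$$
Let $\mu=\mathbf C^\dagger g(X)$ and $u=\sum_i\mu_i\phi(x_i)$. Since $\mu^T\mathbf C\mu=q$, both $u$ and $\sum_i\mu_i\gamma_n(x_i)$ have norm at most $\sqrt q$. Therefore
$$\langle g,u\rangle=q,\qquad\|u\|\le\|g\|,\qquad\|Sg-u\|_\infty\le\sigma_n\|g\|. \tag{6}$$

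We build $\rho$ in stages. Start with a one-point set $F_0$ and $p_1=1/4$. At stage $k$, apply Lemma 4 to $F=F_{k-1}$, and set
$$\kappa=\tfrac12(1-e^{-p_k/2})^2,\qquad b=\frac{\kappa^2}{(k+1)c_F},\qquad r_0=\max_{g\in\mathcal G}\|g\|.$$
The span of $\phi(\mathcal X)$ is dense in $\mathcal H$, and $\mathcal G$ is compact. So there are a finite set $T_k\subset\mathcal X$ and $A>0$ such that every $g\in\mathcal G$ is within $b/(2r_0)$ of a linear combination of $\phi(T_k)$ whose coefficients have $\ell_1$ norm at most $A$. Consequently,
$$g\in\mathcal G,\quad\|u\|\le r_0,\quad\langle g,u\rangle\ge b\qquad\Longrightarrow\qquad\max_{T_k}|u|\ge\frac b{2A}. \tag{7}$$

None of $\kappa,b,r_0,T_k,A$ depends on $n$. We can therefore choose $n=n_k\in\mathcal N$, larger than all earlier choices, so large that Lemma 4 applies and
$$\sigma_n\le\min\Big(1,\frac b{4Ar_0}\Big),\qquad\frac{p_kb^2}{64A^2|T_k|\,nh_n^2}\ge k^4. \tag{8}$$
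Step 2 below imposes one more largeness condition, depending only on $p_k$ and $k$.

Take $g$ and $x_j^\pm$ from Lemma 4. Give mass $p_k/(2n_k)$ to each $x_j^\pm$, and mass $p_k/(n_k|T_k|)$ to each point of $T_k$. Add all these points to $F_{k-1}$ to form $F_k$, and put $p_{k+1}=p_k/(4n_k)$.

Stage $k$ uses mass at most $2p_k$. All later stages together use at most $p_k/n_k$, and the total mass used is less than one. Put the remaining mass on $F_0$. This defines $\rho$. We regard each draw from $\rho$ as recording which listed atom it came from, even when several atoms share a location.

**Lemma 5.** *For every $k$ there is a continuous $f_k$ with $\|f_k\|_\infty\le1$ such that, at sample size $n_k$,*
$$\mathbb P\big(\|Sf_k\|_\rho\ge k^2\big)\ge1-3/k.$$

*Proof.* We use the notation of stage $k$. Let $f_k$ be $g/(2h)$ clipped to $[-1,1]$.

*Step 1.* The probability that some draw comes from $T_k$ or from a later stage is at most $2p_k\le1/k$. Otherwise each training input lies in $F_{k-1}$ or is one of the $x_j^\pm$. In that case $f_k(X)=g(X)/(2h)$ by (2), so $Sf_k=Sg/(2h)$.

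*Step 2.* Let $I_j$ indicate that both atoms $x_j^+$ and $x_j^-$ are drawn. Then
$$\mathbb EI_j=1-2\Big(1-\frac{p_k}{2n}\Big)^n+\Big(1-\frac{p_k}n\Big)^n\longrightarrow2\kappa\qquad(n\to\infty).$$
Changing one draw changes $\sum_jI_j$ by at most one. By the Efron–Stein inequality its variance is at most $n$. For $n_k$ large enough, $\sum_jI_j\ge\kappa n$ with probability at least $1-1/k$.

*Step 3.* The $I_j$ are exchangeable, so (3) gives
$$\mathbb E\Big\|\sum_jI_j\Delta_j\Big\|^2=\mathbb E[I_1I_2]\,\Big\|\sum_j\Delta_j\Big\|^2+\mathbb E[I_1-I_1I_2]\sum_j\|\Delta_j\|^2\le c_Fn^2h^2 .$$
By Markov's inequality, $\|\sum_jI_j\Delta_j\|^2\le kc_Fn^2h^2$ with probability at least $1-1/k$.

*Step 4.* Suppose all three events hold. Define $\mathbf a\in\{0,\pm1\}^n$ as follows: for each $j$ with $I_j=1$, put $+1$ at one draw of $x_j^+$ and $-1$ at one draw of $x_j^-$. Then
$$\mathbf a^Tg(X)\ge\kappa nh,\qquad\mathbf a^T\mathbf C\mathbf a\le\Big\|\sum_jI_j\Delta_j\Big\|^2+n\sigma_n^2\le(k+1)c_Fn^2h^2 .$$
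By (5), $q\ge b$. By (6), (7) and (8), $|Sg|\ge b/(4A)$ at some point of $T_k$. Hence
$$\|Sf_k\|_\rho^2\ge\frac{p_k}{n|T_k|}\Big(\frac b{8Ah}\Big)^2\ge k^4. \qquad∎$$

#### A Single Target

We finish with the Baire category argument behind the uniform boundedness principle. Let $U_k$ be the set of $f\in C(\mathcal X)$ such that, at sample size $n_k$,
$$\mathbb P(\|Sf\|_\rho>k/2)>1-4/k.$$
For each sample, the map $f\mapsto\|Sf\|_\rho$ is continuous. By Fatou's lemma, $U_k$ is open.

If $f\in\mathcal H$, then (6) and (8) give $\|Sf\|_\rho\le2\|f\|$. Lemma 5 then shows that $f+f_k/k\in U_k$ whenever $k>4\|f\|$. Since $\mathcal H$ is dense, $\bigcup_{k\ge l}U_k$ is open and dense for every $l$. By Baire's theorem, some $f_*\in C(\mathcal X)$ lies in infinitely many $U_k$.

For all large such $k$, Lemma 1 gives $R_X\ge(k/2-\|f_*\|_\infty)^2$ with probability greater than $1-4/k$. This proves the first statement of Theorem 1, Proposition 1 and Theorem 2(a). ∎

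### 4.2 Proof of the Upper Bounds

Fix a distribution with $|y|\le M$. Constants may now depend on $M$ and $K$.

#### A Consistency Criterion

Let $G$ be a kernel with $G(x,x)\le L$, and let $\lambda>0$. All three may depend on $n$. Define
$$P=\big(G(X,X)+\lambda I\big)^{-1},\qquad w(x)=P\,G(X,x),\qquad e(x)=\Big\|\phi(x)-\sum_iw_i(x)\phi(x_i)\Big\|.$$
The vector $w(x)$ minimizes $G(x,x)-2w^TG(X,x)+w^TG(X,X)w+\lambda\|w\|^2$. Comparing with $w=0$ gives
$$\|w(x)\|^2\le L/\lambda. \tag{9}$$

Write $x_{n+1}=x$, and let $P^+$ be the analogue of $P$ for all $n+1$ inputs. By block inversion, every scalar or Hilbert-valued function $r$ satisfies
$$r(x)-\sum_{i\le n}w_i(x)r(x_i)=\frac{\sum_{l\le n+1}P^+_{n+1,l}\,r(x_l)}{P^+_{n+1,n+1}},\qquad\frac1{P^+_{n+1,n+1}}\le L+\lambda. \tag{10}$$
The next lemma follows the pattern of Stone's theorem [19].

**Lemma 6.** *If $L/\lambda$ is bounded, $\mathbb E\|w(x)\|^2\to0$ and $\mathbb Ee(x)^2\to0$, then $\mathbb E(w(x)^TY-f_*(x))^2\to0$.*

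*Proof.* Write $f_*=g+r$ with $g\in\mathcal H$. The error is
$$w(x)^T(Y-f_*(X))+\big(w(x)^Tg(X)-g(x)\big)+\big(w(x)^Tr(X)-r(x)\big).$$
The first two terms have mean squares at most $M^2\,\mathbb E\|w(x)\|^2$ and $\|g\|^2\,\mathbb Ee(x)^2$. By (10), exchangeability and $\|P^+\|\le1/\lambda$, the third has mean square at most $(1+L/\lambda)^2\|r\|_\rho^2$. By A.1, $\|r\|_\rho$ can be made arbitrarily small. ∎

*Proof of the converse in Theorem 1.* Take $G=K$ and $\lambda=\tau_n$, so that $SY=w^TY$. Now $w(x)$ minimizes $e(x)^2+\tau_n\|w\|^2$ over all weights, and the minimum is at most one.

For $x$ in the support of $\rho$, compare with equal weights on the training inputs in a small ball about $x$. The number of these inputs tends to infinity almost surely, $\tau_n$ is bounded, and $\phi$ is continuous. Hence the minimum tends to zero almost surely, and also in expectation.

Since $\liminf\tau_n>0$, Lemma 6 applies, and the first term of (1) has vanishing expectation. The second term is at most $nM^2(1+\tau_n)/(\tau_n(s-n-1))$, which tends to zero. ∎

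#### The Free Field Weights

From now on $n$ is large, $G=G_n$, $\lambda=\log^2n$ and $\varepsilon=\tau_n/\lambda$. Thus $\Gamma_n=\varepsilon G$, and we may take $L\le c\log n\le\lambda$. A function on $\mathcal X$ is evaluated at a vertex through the location of that vertex.

The first part of the next lemma is the maximum principle for Gaussian fields on graphs, familiar from [18].

**Lemma 7.** *The weights satisfy $w_i(x)\ge0$ and $\sum_iw_i(x)\le1$. For every scalar or Hilbert-valued function $\psi$ on the vertices,*
$$\sum_i\Big\|\sum_lP_{il}\,\psi([x_l])\Big\|\le\sum_v\|(\mathcal L\psi)(v)\|. \tag{11}$$
*The same inequality holds for $P^+$.*

*Proof.* Let $B_{iv}=1\{[x_i]=v\}$ and $W=PB\mathcal L^{-1}$. Then $w(x)$ is column $[x]$ of $W$, and
$$W^T=(\lambda\mathcal L+B^TB)^{-1}B^T .$$
The matrix $\lambda\mathcal L+B^TB$ is positive definite with nonpositive off-diagonal entries. Such a matrix equals $c(I-A')$ with $A'$ entrywise nonnegative and $\|A'\|<1$, so its inverse is entrywise nonnegative. Thus $W\ge0$.

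Since $B\mathbf 1=\mathbf 1$ and $\mathcal L\mathbf 1\ge0$,
$$W^T\mathbf 1=\mathbf 1-\lambda(\lambda\mathcal L+B^TB)^{-1}\mathcal L\mathbf 1\le\mathbf 1 .$$
Finally, $PB\psi=W\mathcal L\psi$, and (11) follows from the triangle inequality. The argument does not depend on the number of inputs. ∎

The location of $[x]$ is within $2n^{-2}$ of $x$, the map $\phi$ is Lipschitz, and $\|P\|\le1$. By Cauchy–Schwarz,
$$\sum_i\Big\|\sum_lP_{il}\big(\phi(x_l)-\phi([x_l])\big)\Big\|\le c/n, \tag{12}$$
and likewise for $P^+$. We also have
$$\sum_v\|(\mathcal L\phi)(v)\|\le\begin{cases}c\log n,&d=1,\\ c,&d=2.\end{cases} \tag{13}$$
For $d=1$, the edges between two consecutive levels of the tree have total length at most one, and there are $D$ such layers. For $d=2$, the $C^2$ embedding bounds the summand by $cN^{-2}$ at interior vertices and by $cN^{-1}$ at the at most $4N$ boundary vertices.

Apply (10) with $r=\phi$, use exchangeability, and then apply (11)–(13) to $P^+$. Since $e(x)\le2$ by Lemma 7, this gives
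$$\mathbb Ee(x)^2\le2\,\mathbb Ee(x)\le\frac{c(L+\lambda)\log n}{n+1}\le\frac{c\log^3n}n. \tag{14}$$
By (9), (14) and Lemma 6,
$$\mathbb E(w(x)^TY-f_*(x))^2\to0. \tag{15}$$

#### The Signal Component

It remains to compare $SY$ with $w^TY$. Put $\mu=\mathbf C^{-1}Y$ and $u=\sum_i\mu_i\phi(x_i)$. Since $\mathbf C=K(X,X)+\varepsilon P^{-1}$, we have $\varepsilon\mu=P(Y-u(X))$. Hence
$$(SY)(x)=u(x)+w(x)^T(Y-u(X)),\qquad|(SY)(x)-w(x)^TY|\le\|u\|\,e(x). \tag{16}$$
Moreover, $\|u\|^2=\mu^Tu(X)$ gives
$$Q^2:=\varepsilon\|u\|^2+u(X)^TPu(X)=Y^TPu(X)\le M\|Pu(X)\|_1. \tag{17}$$

**Lemma 8.** *Under the hypotheses of Theorem 2(b), the following bounds hold for every sample. If $d=2$, then $\|u\|^2\le c/\varepsilon^2$. If $d=1$, then for every integer $r\ge2$,*
$$\|u\|^2\le c_r\,n^{2/(r-1)}\log^4n\,/\,\varepsilon.$$

*Proof.* For $d=2$, take inner products with $u$ in (11)–(13). This gives $\|Pu(X)\|_1\le c\|u\|$. By (17), $\varepsilon\|u\|\le c$.

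Now let $d=1$. Since $\varepsilon\ge n^{-2}$, we have $\|u\|/n\le Q$. By Cauchy–Schwarz,
$$u(x_i)^2\le(P^{-1})_{ii}\;u(X)^TPu(X)\le2\lambda Q^2 .$$
It follows that $\eta:=\max_i|u([x_i])|\le cQ\log n$.

Let $\psi$ be $u$ clipped to $[-\eta,\eta]$. It agrees with $u$ at every $[x_i]$. Each layer of edges in the tree spans disjoint intervals, so (11) and (12) give
$$\|Pu(X)\|_1\le\eta+2D\,\mathrm{TV}(\psi)+c\|u\|/n, \tag{18}$$
where $\mathrm{TV}(\psi)=\int_{\{|u|<\eta\}}|u'|$ is the total variation of $\psi$.

Split $[0,1]$ into $J=\lceil n^{1/(r-1)}\rceil$ equal intervals. On each, let $p$ be the Taylor polynomial of $u$ of degree $r-1$ at the left endpoint. By A.3, both $\sup|u-p|$ and $\int|u'-p'|$ over that interval are at most $\delta=c_r\|u\|J^{-r}$. The polynomial has at most $r$ monotone pieces, so on the interval
$$\int_{\{|u|<\eta\}}|u'|\le\int_{\{|p|\le\eta+\delta\}}|p'|+\delta\le2r(\eta+\delta)+\delta .$$
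Summing over the intervals gives
$$\mathrm{TV}(\psi)\le c_r(J\eta+\|u\|/n)\le c_rJQ\log n .$$
By (17) and (18), $Q^2\le c_rJQ\log^2n$. The claim follows from $\|u\|^2\le Q^2/\varepsilon$. ∎

*Proof of Theorem 2(b).* Combining (14), (16) and Lemma 8,
$$\mathbb E\big((SY)(x)-w(x)^TY\big)^2\le\begin{cases}c_r\,\dfrac{n^{2/(r-1)}\log^9n}{n\tau_n},&d=1,\\[3mm] c\,\dfrac{\log^7n}{n\tau_n^2},&d=2.\end{cases}$$
For $d=1$, choose $r$ with $2/(r-1)<1-a$. Both bounds then tend to zero. With (15), the first term of (1) has vanishing expectation.

For the second term, $Y^T\mathbf C^{-1}Y\le nM^2/\tau_n$. Using the weights $w(x)$ in the definition of $\nu$ gives $\nu(x)\le e(x)^2+6\sigma_n^2$, so $\mathbb E\nu(x)\le c\tau_n$ by (14). The second term of (1) therefore has expectation at most $cn/(s-n-1)$, which tends to zero. ∎

## 5 Discussion

For smooth universal kernels, we have determined the exponent of the smallest feature noise that makes overfitting benign for every distribution. In dimensions one and two, the spatial correlation of the noise matters by a polynomial factor. From dimension three onward no correlation allows the noise to vanish, for any continuous universal kernel. Explanations of benign overfitting by vanishing Gaussian feature noise must then restrict the input distribution or the target.

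The lower bounds use discrete distributions, and the risk comes from large errors at rare inputs. They concern the interpolator itself under squared loss. They do not cover clipped predictions, input distributions with regular densities, or noise covariances chosen after seeing the sample.

Several questions remain. Theorem 2 leaves a factor $\log^4n$ for $d=2$ and a subpolynomial factor for $d=1$. We have not determined the exponents for rough kernels in these dimensions. Gaussianity of the features and the noise enters only through Lemma 1, so a substitute for that lemma would extend the results to other feature and noise distributions.

## Appendix A: Proof of Lemma 1

Condition on $X$, $Y$ and $x$. The columns of $\sqrt s\,\mathbf Z$ are independent $N(0,\mathbf C)$ vectors. Gaussian regression of the test features on the training features gives
$$\mathbf z_x=\mathbf Z^T\mathbf C^\dagger\mathbf c(x)+\mathbf r,$$
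where $\mathbf r\sim N(0,\nu(x)I_s/s)$ is independent of $\mathbf Z$.

For $s\ge n$, the matrices $\mathbf Z$ and $\mathbf C$ almost surely have the same range, so $\mathbf Z\mathbf Z^\dagger=\mathbf C\mathbf C^\dagger$. Given $\mathbf Z$, the prediction $\mathbf z_x^T\tilde\beta$ therefore has mean $(SY)(x)$ and variance $\nu(x)\|\tilde\beta\|^2/s$. Dropping the variance and applying Jensen's inequality in $Y$ proves the lower bound.

If $\mathbf C$ is invertible and $s\ge n+2$, then $\|\tilde\beta\|^2=Y^T(\mathbf Z\mathbf Z^T)^{-1}Y$. The inverse Wishart formula $\mathbb E(\mathbf Z\mathbf Z^T)^{-1}=s\,\mathbf C^{-1}/(s-n-1)$ gives (1). ∎

## Appendix B: Variance of the Free Field

For $d=1$, the centered Gaussian vector with precision matrix $\mathcal L$ has a standard normal value at the root and independent standard normal increments along the edges. Hence $G_n(x,x)=D+1$.

For $d=2$, the Laplacian of a path with $N$ vertices has eigenvalues $4\sin^2(\pi k/(2N))\ge4k^2/N^2$ for $0\le k<N$. Its unit eigenvectors are cosines, with squared entries at most $2/N$. Taking tensor products,
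$$G_n(x,x)\le\sum_{0\le k_1,k_2<N}\frac4{1+4k_1^2+4k_2^2}\le c\log N .$$
In both cases the bound is $O(\log n)$. ∎
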